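# A Short Proof of the Characterization of Mediated Cheap Talk

Claude

*Autonomous unpublished manuscript*

## Abstract

Two senders observe a state, drawn from a finite set according to a full-support prior, and report to a mediator who selects one of two actions, possibly at random. Arieli, Geffner, and Tennenholtz characterized the policies that arise in a Nash equilibrium of some such protocol. We give a short proof of their theorem, covering mixed strategies and indifferent senders. Each sender names a probability, and the mediator applies one max–min formula with two parameters. The incentive constraints can be read directly from the formula.

## 1 Introduction

In cheap talk (Crawford and Sobel 1982), unlike in Bayesian persuasion (Kamenica and Gentzkow 2011), an informed party cannot commit to what she will say. A seller who always wants to sell therefore has little credibility. Matters change when a platform can also consult an inspector who knows the product equally well, since the two reports can be compared. The difficulty is that, when they conflict, the platform cannot tell who lied.

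Arieli, Geffner, and Tennenholtz (2023a), henceforth AGT, determine what a mediator can achieve with two fully informed senders, finitely many states, and two actions. Their main theorem says that a policy is implementable exactly when it respects a binary relation on the states. To prove it, they ask the senders to report the state and fill an $n\times n$ table of responses, where $n$ is the number of states. The table is defined by four clauses and a convention for ties, and a sender's incentives are checked in four cases.

Our proof has no table. Each sender says how likely action $0$ should be, and each has a fixed *quota*. The mediator takes the highest probability that is supported either by both senders or by one sender within her quota. This one rule handles agreement and disagreement alike. Each of the two kinds of profitable deviation is then excluded by a single inequality, and ties need no attention.

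### 1.1 Related Literature

The theorem is due to AGT, and so is the argument for necessity, which we repeat without their appeal to the revelation principle. Our contribution is the proof of sufficiency. Arieli, Geffner, and Tennenholtz (2023b) extend the characterization to many senders and to coalitions. Their construction also works report by report: it orders the message profiles and assigns to each a prescribed value, $0$, $1$, or the average of two bounds.

Both constructions follow the classical approach of finding, for each pair of conflicting reports, an outcome that deters both possible liars. This approach appears in two-agent implementation (Moore and Repullo 1990; Dutta and Sen 1991) and in multi-sender cheap talk (Battaglini 2002; Ambrus and Takahashi 2008). Mylovanov and Zapechelnyuk (2010) replace such punishments by a constant threat when the experts have opposing interests.

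The formula we use is the two-voter case of the generalized median rule of Moulin (1980). In that work the voters report their ideal points. Here the senders report the value of the target policy, and we use none of Moulin's results. With both quotas equal to zero, the formula selects the lower report, a device familiar from the study of like-biased experts (see Krishna and Morgan 2001). With quotas in $\{0,1\}$, it gives the unanimity and dictatorship rules found in AGT's analysis of the receiver's optimum (see also Arieli, Geffner, and Tennenholtz 2024). We have not found this formula used to prove the characterization in earlier work.

## 2 The Model

The state $\omega$ is drawn from a finite set $\Omega$ according to a prior $\mu$, and senders $1$ and $2$ both observe it. We take $\mu$ to have full support, as is implicit in AGT, who condition on every state. The action set is $A=\{0,1\}$, and sender $i$ has an arbitrary utility function $u_i:A\times\Omega\to\mathbb R$. Let

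$$S_i^a=\{\omega\in\Omega: u_i(a,\omega)>u_i(1-a,\omega)\}$$

be the set of states at which sender $i$ strictly prefers action $a$. Throughout, $i$ and $j$ denote the two senders in either order, and $x\wedge y=\min\{x,y\}$.

A *protocol* consists of finite message sets $M_1,M_2$ and a map $\tau:M_1\times M_2\to[0,1]$ giving the probability of action $0$. A strategy of sender $i$ is a map $\sigma_i:\Omega\to\Delta(M_i)$. A *policy* is a map $p:\Omega\to[0,1]$. It is *implementable* if some protocol has a Nash equilibrium in which, at every state $\omega$, action $0$ has probability $p(\omega)$.

A sender's payoff at a given state is affine in the probability of action $0$, and she may deviate at each state separately. Hence a strategy profile is an equilibrium exactly when, by deviating alone, no sender $i$ can raise this probability at a state in $S_i^0$ or lower it at a state in $S_i^1$.

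Write $\omega'\prec\omega$ if $\omega\in S_i^0$ and $\omega'\in S_j^1$ for one of the two orderings $i,j$ of the senders.

**Theorem 1 (AGT).** *A policy $p$ is implementable if and only if $p(\omega')\le p(\omega)$ whenever $\omega'\prec\omega$.*

The condition can be restated in terms of two numbers, which will be the quotas.

**Corollary 1.** *A policy $p$ is implementable if and only if there are $c_1,c_2\in[0,1]$ such that, for both orderings $i,j$,*

$$p\ge c_i\ \text{ on } S_i^0\qquad\text{and}\qquad p\le c_i\ \text{ on } S_j^1. \tag{1}$$

**Proof of Theorem 1.** *Necessity.* Let an equilibrium $\sigma$ implement $p$, and let $\omega\in S_i^0$ and $\omega'\in S_j^1$. Let $r$ be the probability of action $0$ when $i$ plays $\sigma_i(\omega')$ and $j$ plays $\sigma_j(\omega)$. Sender $i$ can obtain $r$ by deviating at $\omega$, and sender $j$ can obtain it by deviating at $\omega'$. Hence $p(\omega')\le r\le p(\omega)$.

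*Sufficiency.* Let $c_i$ be the minimum of $p$ on $S_i^0$, with $c_i=1$ if this set is empty. Take $M_1=M_2=p(\Omega)$ and

$$\tau(x_1,x_2)=\max\{\,x_1\wedge x_2,\ \ x_1\wedge c_1,\ \ x_2\wedge c_2\,\}. \tag{2}$$

At state $\omega$, let both senders report $q=p(\omega)$. Since $\tau(q,q)=q$, this induces $p$. Now fix $x_j=q$ and let sender $i$ report any $x_i$.

- If $\omega\in S_i^0$, then $c_i\le q$. Each term of (2) is at most $x_j$ or at most $c_i$, so $\tau\le q$.
- If $\omega\in S_i^1$, then $\omega\prec\omega''$ for every $\omega''\in S_j^0$, so the hypothesis gives $q\le c_j$. Hence $\tau\ge x_j\wedge c_j=q$.

Thus no deviation is profitable. ∎

**Proof of Corollary 1.** If $p$ is implementable, the numbers $c_1,c_2$ defined above satisfy (1), as the two bullet points show. Conversely, (1) gives $p(\omega')\le c_i\le p(\omega)$ for all $\omega\in S_i^0$ and $\omega'\in S_j^1$, so Theorem 1 applies. ∎

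An indifferent sender lies in neither case of the proof and has nothing to gain. AGT instead treat her as preferring action $0$. The next example shows that this convention can make their table fail, although their theorem is correct as stated.

**Example 1.** Let $\Omega=\{\omega,\omega'\}$. In both states, sender $1$ strictly prefers action $1$ and sender $2$ is indifferent. The relation $\prec$ is empty, so the policy with $p(\omega)=1$ and $p(\omega')=0$ satisfies the condition of Theorem 1. If sender $2$ is treated as preferring $0$, AGT's table answers conflicting reports with the average $1/2$. Sender $1$ then gains by reporting $\omega'$ at $\omega$. Our construction gives $c_1=c_2=1$ and $\tau(x_1,x_2)=\max\{x_1,x_2\}$, so she cannot lower the probability of action $0$.

## 3 Application to Information Design

Suppose now that the mediator only recommends an action to an uninformed receiver with utility $v:A\times\Omega\to\mathbb R$. If he follows the recommendations, his payoff under policy $p$ is

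$$V(p)=\sum_{\omega\in\Omega}\mu(\omega)\big[p(\omega)v(0,\omega)+(1-p(\omega))v(1,\omega)\big].$$

Disobeying exactly one of the two recommendations amounts to playing a constant action. So, as AGT observe, he is willing to obey exactly when $V(p)$ is at least his payoff from each of the two constant policies. Call such a policy *obedient*. Obedience does not depend on the protocol, so (2) also implements every policy that is attainable in this three-player game.

### 3.1 Best Receiver Equilibrium

AGT reduce the search for the receiver's optimum to four candidates, assuming that no sender is ever indifferent. The quotas give such a reduction without that assumption.

**Lemma 1.** *Among implementable and obedient policies, $V$ is maximized by a $\{0,1\}$-valued policy that satisfies (1) for some $c_1,c_2\in\{0,1\}$.*

**Proof.** Let $B$ be the finite set of $\{0,1\}$-valued policies that satisfy (1) for some $c_1,c_2\in\{0,1\}$, and let $p^*$ maximize $V$ on $B$. It is implementable by Corollary 1. It is obedient because $B$ contains the constant policies $0$ and $1$.

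Let $p$ be any implementable policy, and choose $c_1,c_2$ satisfying (1). For $t\in[0,1)$, put $p_t(\omega)=\mathbf 1[p(\omega)>t]$. Applying the nondecreasing map $x\mapsto\mathbf 1[x>t]$ to both sides of the inequalities in (1) shows that $p_t\in B$. Since $p=\int_0^1p_t\,dt$ and $V$ is affine, we get $V(p)\le V(p^*)$. ∎

For each of the four pairs $(c_1,c_2)\in\{0,1\}^2$, condition (1) fixes the action at some states and leaves the others free. Choosing the receiver's preferred action at the free states gives four candidates, and the best of them is optimal.

## 4 Conclusion and Open Problems

With two fully informed senders, finitely many states, and two actions, every implementable policy is implemented by the max–min rule (2) for a suitable pair of quotas. The proof relies on the fact that lotteries over two actions are linearly ordered, and it does not address AGT's question about larger action sets. It would be interesting to know whether a comparably small family of protocols suffices for three actions.

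## References

Ambrus, A., and Takahashi, S. 2008. Multi-sender cheap talk with restricted state spaces. *Theoretical Economics* 3: 1–27.

Arieli, I., Geffner, I., and Tennenholtz, M. 2023a. Mediated cheap talk design. In *Proceedings of AAAI 2023*. Version with proofs: arXiv:2211.14670.

Arieli, I., Geffner, I., and Tennenholtz, M. 2023b. Resilient information aggregation. arXiv:2307.05054.

Arieli, I., Geffner, I., and Tennenholtz, M. 2024. Optimal information design in sender-receiver cheap talk interactions. arXiv:2401.03671.

Battaglini, M. 2002. Multiple referrals and multidimensional cheap talk. *Econometrica* 70(4): 1379–1401.

Crawford, V. P., and Sobel, J. 1982. Strategic information transmission. *Econometrica* 50(6): 1431–1451.

Dutta, B., and Sen, A. 1991. A necessary and sufficient condition for two-person Nash implementation. *Review of Economic Studies* 58: 121–128.

Kamenica, E., and Gentzkow, M. 2011. Bayesian persuasion. *American Economic Review* 101(6): 2590–2615.

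Krishna, V., and Morgan, J. 2001. A model of expertise. *Quarterly Journal of Economics* 116(2): 747–775.

Moore, J., and Repullo, R. 1990. Nash implementation: A full characterization. *Econometrica* 58: 1083–1099.

Moulin, H. 1980. On strategy-proofness and single peakedness. *Public Choice* 35: 437–455.

Mylovanov, T., and Zapechelnyuk, A. 2010. Decision rules for experts with opposing interests. Working Paper 674, School of Economics and Finance, Queen Mary University of London.
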